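# The joint law of many elements of a rotationally invariant matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

**Foini and Kurchan expressed the large deviations of finitely many elements of a rotationally invariant $N\times N$ matrix through an annealed free energy, the integral of the R-transform. We show that this free energy determines the joint law of as many as $N^{2-\varepsilon}$ elements in total variation. Our matrices are real symmetric, with bounded spectrum and spectral variance bounded below. For any growing set of elements with at most $N^{1-\varepsilon}$ in each row and on the diagonal, we find the asymptotic total variation distance between any two such ensembles. It is an explicit function of the free cumulants and of the numbers of cycles in the set. If two spectra share their first $m-1$ moments and stay away from two-point measures, then no $o(N^{2-4/m})$ linear measurements distinguish the ensembles, and this is sharp. Finally, an $r\times r$ principal submatrix with $r\le N^{1-\varepsilon}$ is close in total variation to a one-matrix model with an explicit potential.**

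**Contents.** 1 Introduction. 2 Annealed averages with sources of large rank. 3 The law of many matrix elements. 4 Conclusions.

## 1 Introduction

A large symmetric matrix $A$ has prescribed eigenvalues and uniformly random eigenvectors, and we may look at $k$ of its elements. What is their joint law, and how much of the spectrum can be read from it?

Foini and Kurchan [1] came to this question from eigenstate thermalization, where the elements of an observable are neither Gaussian nor independent [2]. They mapped it onto the annealed average of a spherical spin glass. For an $r\times r$ submatrix $\hat A$ with $r$ fixed, they found
$$P(\hat A)\sim e^{-\frac N2\operatorname{tr}\tilde W(\hat A)},\qquad \tilde W'=R^{-1},\tag{1}$$
where $R(\theta)=\sum_jc_j\theta^{j-1}$ generates the free cumulants. At fixed $r$, the cumulants beyond the second matter only for rare events. When $r$ grows they affect typical samples, and an estimate of the exponent no longer identifies the law.

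We show that the R-transform still governs this regime, for bounded spectra with variance bounded below. Suppose that the observed set grows with $N$ and has at most $N^{1-\varepsilon}$ elements in each row and on the diagonal. Then the total variation distance between two ensembles is (Theorem 1)
$$\operatorname{erf}\Big(\frac{\Delta}{2\sqrt2}\Big)+o(1),\qquad \Delta^2=\sum_{1\le j\le4/\varepsilon}\frac{(c_j-c_j')^2}{c_2^{\,j}}\,\frac{n_j}{N^{j-2}},\tag{2}$$
where $n_j$ is a weighted count of the cycles of length $j$ among the observed elements. Neither law needs to be close to a Gaussian.

Theorem 2 treats arbitrary linear measurements, for spectra that stay away from two-point measures. It shows that the $m$-th moment first becomes visible at $k\asymp N^{2-4/m}$. Theorem 3 shows that (1) holds in total variation for all $r\le N^{1-\varepsilon}$, once $R^{-1}(x)$ is replaced by the sum of the two small roots of $R(\theta)+r/(N\theta)=x$.

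Several strands of earlier work meet here. The relation between spherical integrals and free cumulants was proved in [3, 4] and extended to sublinear rank, at the exponential scale, in [5]. Its interpretation through cycles is developed in [6]. Gaussian approximation of many coordinates goes back to spheres and Haar matrices [7, 8]. For prescribed eigenvalues it was obtained in Wasserstein distance in [9].

The closest results concern Wishart matrices, whose density is explicit. They become Gaussian exactly when $r^3\ll N$ [10, 11], with a known profile at the threshold [12]. Chételat and Wells [13] found for them a sequence of further transitions at $r\asymp N^{1-2/m}$. Brennan, Bresler and Huang [14] related the Gaussian approximation of a subset of Wishart entries to subgraph counts. The exponent $2-4/m$ also occurs in the sketching of Schatten norms [15, 16]. Here the spectrum is general and we use no formula for the density.

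Section 2 computes the annealed free energy with an error small enough for total variation, and turns it into integration by parts formulas whose constants do not depend on the dimension. The expansion adapts the iterated gradients of Nourdin and Peccati [17], which are related to higher-order Stein kernels [18]. Section 3 states and proves the three theorems and gives applications.

## 2 Annealed averages with sources of large rank

### 2.1 The model

Fix $L\ge1$ and $0<\varepsilon\le1$. All other data may depend on $N$. Let $A=O\Lambda O^T$, with $O$ Haar distributed on $SO(N)$ and $\Lambda$ deterministic and diagonal. Write $\mu$ for its spectral distribution and $c_j$ for the free cumulants of $\mu$. We always assume
$$\|\Lambda\|_{op}\le L,\qquad c_2\ge1/L.\tag{3}$$
We call $\mu$ *non-degenerate* if the matrix $(\int x^{i+j}d\mu)_{0\le i,j\le2}$ is at least $1/L$. This keeps $\mu$ away from two-point measures. Random eigenvalues are treated in Section 3.4.

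The Hilbert–Schmidt norm of a matrix or tensor is $|\cdot|$. We observe $\Pi A$, where $\Pi$ is the orthogonal projection onto a space $\mathcal E$ of symmetric matrices with orthonormal basis $E_1,\dots,E_k$. Put $d=\|\sum_aE_a^2\|_{op}$. We call $\mathcal E$ *sparse* if
$$d\le N^{1-\varepsilon},\qquad |\Pi I|^2\le N^{1-\varepsilon}.$$
A symmetric set of elements with at most $N^{1-\varepsilon}$ in each row and on the diagonal defines a sparse space. Throughout this section, one of the following holds:

* **(a)** $\mathcal E$ is sparse;
* **(b)** $\mathcal E$ consists of traceless matrices, $k\le N^{2-\varepsilon}$, and $\mu$ is non-degenerate.

In both cases $k\le N^{2-\varepsilon}$.

Set $X=\sqrt{N/2}\,\Pi A$, and for $\xi\in\mathcal E$ set $\beta=\sqrt{2/N}\,\xi$. The annealed free energy has a Taylor expansion
$$\log\mathbb E\,e^{\langle\xi,X\rangle}=\log\mathbb E\,e^{\frac N2\operatorname{tr}\beta A}=\sum_{j\ge1}K_j(\xi).$$
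The calculation of [1] suggests that its term of degree $j$ is close to
$$F_j(\xi)=\frac N2\,\frac{c_j}{j}\operatorname{tr}\beta^j.$$

All polynomials below have degree bounded independently of $N$. Constants $C,c$ may depend on these degrees, on orders of derivatives, and on $L,\varepsilon$. *Negligible* means $O(N^{-b})$ for every $b$. Test functions are smooth, with all derivatives of polynomial growth.

We differentiate on the group as follows. For $\omega=(i,j)$ with $i<j$, let $\Gamma_\omega=e_ie_j^T-e_je_i^T$ and
$$\mathcal D_\omega u(O)=N^{-1/2}\frac{d}{dt}u(e^{t\Gamma_\omega}O)\Big|_{t=0}.$$
The Laplacian $\mathcal L=\sum_\omega\mathcal D_\omega^2$ is bi-invariant, commutes with each $\mathcal D_\omega$, and has a spectral gap bounded below uniformly in $N$ [19, Section 4.4]. For tensor-valued $u$, define
$$\|u\|_{H^s}^2=\mathbb E\langle u,(1-\mathcal L)^su\rangle=\sum_{i\le s}\binom si\,\mathbb E|\mathcal D^iu|^2.$$
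The operator $\mathcal D(1-\mathcal L)^{-1/2}$ is a contraction in $L^2$ and commutes with $\mathcal L$. Taking its adjoint gives
$$\Big\|\sum_\omega\mathcal D_\omega w_\omega\Big\|_{H^s}\le\|w\|_{H^{s+1}}.\tag{4}$$

### 2.2 Counting cycles

We identify the homogeneous parts $S_j$ of a polynomial $S$ on $\mathcal E$ with symmetric tensors, and use the Fock norm
$$\|S\|^2=\sum_jj!\,|S_j|^2=(S(\partial)S)(0).$$
Both $\|ST\|$ and $\|S(\partial)T\|$ are at most $C\|S\|\|T\|$. The numbers in (2) are
$$n_j=\frac{2^{j-2}}{j^2}\,\|\operatorname{tr}\xi^j\|^2.\tag{5}$$
If $\mathcal E$ is given by the edges of a graph, each simple cycle of length $j\ge3$ contributes exactly $1$ to $n_j$. The other contributions come from closed walks that repeat a vertex.

We need a second norm. Splitting the indices of a tensor $t$ into two nonempty groups turns it into a matrix. Let $[t]$ be the largest operator norm so obtained, with $[t]=0$ for tensors of order at most one. Put $[S]=\max_j[S_j]$. For an $\mathcal E$-valued polynomial, the value counts as one more index in both norms.

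Let $t\cdot t'$ be a contraction along at least one index. Then
$$|t\cdot t'|\le[t]\,|t'|\ \text{ if $t$ keeps a free index},\qquad [t\cdot t']\le[t][t']\ \text{ if both do}.\tag{6}$$
The first bound is immediate. For the second, split the free indices into inputs and outputs. One can always choose one of the two tensors with an input so that the other has an output. The contraction is then the composition of the two, each tensored with an identity.

A *cycle tensor* of length $j$ is a function on the group of the form
$$t_{a_1\dots a_j}=\operatorname{tr}\big(E_{a_{\pi(1)}}B_1\cdots E_{a_{\pi(j)}}B_j\big),\qquad B_i=OC_iO^T,\quad\|C_i\|_{op}\le1,$$
where $\pi$ is a permutation and the $C_i$ are deterministic.

**Lemma 1.** *A cycle tensor of length $j\ge2$ satisfies $|\mathcal D^st|\le Ck^{j/4}$ for each $s\ge0$, and $[t]\le d^{(j-2)/2}$.*

*Proof.* Take $j\ge2$ families of matrices $(M^l_a)_a$, with $k_l$ members and Gram matrices at most $1$. Let $\Phi_l=\sum_aM^l_a\otimes M^l_a$. Then $|\Phi_l|^2=\sum_{a,b}\langle M^l_a,M^l_b\rangle^2\le k_l$, so
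$$\sum_{a_1,\dots,a_j}\big(\operatorname{tr}M^1_{a_1}\cdots M^j_{a_j}\big)^2=\operatorname{tr}(\Phi_1\cdots\Phi_j)\le\prod_l\sqrt{k_l}.$$
This proves the case $s=0$. Each derivative inserts the family $\Gamma_\omega/\sqrt N$ into the trace. The $\Gamma_\omega/\sqrt2$ are orthonormal and fewer than $N^2$, so this costs a constant.

For the second bound, choose one input index and one output index. Start from the matrix at the input, multiply successively by the matrices on the two arcs of the cycle, and pair the result with the output. Each of the $j-2$ intermediate indices uses one of the maps
$$M\mapsto(E_aM)_a,\qquad(M_a)_a\mapsto\sum_aE_aM_a,\tag{7}$$
or its right-handed version. These maps have norm $\sqrt d$. ∎

In particular $\|\operatorname{tr}\beta^j\|\le CN^{-\varepsilon j/4}$. For $j=1$ this follows from the bound on $|\Pi I|$.

### 2.3 The free energy in terms of the R-transform

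Let $\tau=\log^2N$. Start from $u_1=\sqrt{N/2}\,\Pi(OC_0O^T)$, with $C_0$ symmetric and bounded in operator norm, and define
$$u_{j+1}=\sum_\omega\Big(\mathcal D_\omega\int_0^\tau e^{t\mathcal L}u_j\,dt\Big)\otimes\mathcal D_\omega X.$$
By bi-invariance, $e^{t\mathcal L}$ averages over right translations of $O$, which only conjugate the $C_i$. For $B=OC_iO^T$ and $E\in\mathcal E$, a direct computation gives
$$\sum_\omega\mathcal D_\omega\langle E,X\rangle\,\mathcal D_\omega B=-\sqrt{2/N}\,\big[[A,E],B\big].$$
Hence $u_j$ is a signed mixture of cycle tensors of length $j$, with total mass at most $C\tau^jN^{1-j/2}$. Lemma 1 yields
$$|\mathcal D^su_j|\le C\tau^jN^{1-\varepsilon j/4}\qquad(j\ge2).\tag{8}$$

Let $Y=\rho X+\sigma Z$, where $Z$ is an independent standard Gaussian vector in $\mathcal E$. Write $u=e^{\tau\mathcal L}u-\mathcal L\int_0^\tau e^{t\mathcal L}u\,dt$ and integrate by parts repeatedly. For an $\mathcal E$-valued test function $g$, this gives
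$$\mathbb E\langle u_1,g(Y)\rangle=\sum_{j\le n}\rho^{j-1}\,\mathbb E\big\langle e^{\tau\mathcal L}u_j,\partial^{j-1}g(Y)\big\rangle+\rho^n\,\mathbb E\big\langle u_{n+1},\partial^ng(Y)\big\rangle.\tag{9}$$
By the spectral gap, $e^{\tau\mathcal L}u_j-\mathbb Eu_j$ is negligible in every $H^s$.

Now take $Y=X$, let $g$ be an exponential, and compare Taylor coefficients, using $|X|\le CN$. Up to a negligible error in each coefficient,
$$\frac{\mathbb E\,u_1e^{\langle\xi,X\rangle}}{\mathbb E\,e^{\langle\xi,X\rangle}}=\sum_j(\mathbb Eu_j)(\,\cdot\,,\xi,\dots,\xi).\tag{10}$$
The mixture representation, (9) and (10) also hold when $\mathcal E$ is the space of all symmetric matrices.

**Lemma 2.** *We have $K_1=F_1$. For each $j$, the difference $K_j-F_j$ is a linear combination of products $\prod_i\operatorname{tr}\beta^{\lambda_i}$ with $\sum_i\lambda_i=j$, whose coefficients are $O(\tau^j)$. Consequently*
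$$\|K_j-F_j\|\le CN^{-\varepsilon/3},\qquad\|K_j\|\le CN^{1-\varepsilon j/4}.$$
*If $\mathcal E$ is sparse, then also $[K_j]\le CN^{-\varepsilon/3}$ for $j\ge3$.*

*Proof.* Work first on all symmetric matrices. By invariance, $K_j=\sum_\lambda a_\lambda\prod_i\operatorname{tr}\beta^{\lambda_i}$. Formula (10) with $u_1=X$ gives $|K_j(\xi)|\le C\tau^jN^2$ whenever $\|\beta\|_{op}\le1$.

The first $j$ normalized moments of such matrices $\beta$ are $O(1/N)$-dense in a fixed convex body with nonempty interior. By equivalence of norms on polynomials of bounded degree,
$$|a_\lambda|\le C\tau^jN^{2-\ell}\quad\text{if $\lambda$ has $\ell$ parts}.$$
This is the required bound for $\ell\ge2$.

To find the remaining coefficient, take $\beta=\theta e_1e_1^T$. Let $M_n(\theta)$ be the mean of $v^T\Lambda^nv$ on the unit sphere with weight $e^{N\theta v^T\Lambda v/2}$. Integration by parts along the field $\Lambda^nv-(v^T\Lambda^nv)v$ gives
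$$M_n=\int x^nd\mu+\theta\Big(M_{n+1}-M_nM_1-\frac2NM_n'\Big).$$
This recursion determines the Taylor coefficients, and dropping the last term changes each by $O(1/N)$. Without that term the solution is
$$M_n=\int\frac{x^n\,d\mu(x)}{1+\theta R(\theta)-\theta x},$$
for which $M_0=1$ and $M_1=R$, by the definition of the R-transform. The free energy at this $\beta$ is $\frac N2\int_0^\theta M_1$. Thus $\sum_\lambda a_\lambda=Nc_j/(2j)+O(1)$, which proves the claim about the coefficients. The norm bounds follow from Lemma 1. ∎

### 2.4 Integration by parts in high dimension

Expansion (9) contains derivatives of the test function, and total variation gives no control of these. To remove them, we first show that rotations move $X$ in every direction. The relevant matrix is
$$M=\sum_\omega\mathcal D_\omega X\otimes\mathcal D_\omega X,\qquad\langle E,ME\rangle=|AE-EA|^2.$$
We shall also use the following standard consequence of concentration on the sphere and a net of size $9^h$. For a deterministic projection $P$ of rank $h$,
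$$\mathbb E\Big\|PA^iP-P\!\int x^id\mu\Big\|_{op}^q\le C_{i,q}\,(h/N)^{q/2}.\tag{11}$$

**Lemma 3.** *Outside an event of negligible probability, $M\ge c$.*

*Proof.* We begin with a concentration estimate. Fix $\gamma>0$. Let $E\mapsto\tilde E$ be a linear contraction from $\mathcal E$ to symmetric matrices such that $\|\sum_a\tilde E_a^2\|_{op}\le N^{1-\gamma}$ and $(\operatorname{tr}\tilde E)^2\le N^{1-\gamma}|E|^2$. Let $B,B'$ be the conjugates by $O$ of two bounded symmetric matrices. We claim that, outside a negligible event and uniformly over $|E|=1$,
$$\operatorname{tr}(\tilde EB\tilde EB')=\frac{\operatorname{tr}B}{N}\,\frac{\operatorname{tr}B'}{N}\,|\tilde E|^2+o(1).\tag{12}$$

By invariance, the mean of the left side is $a|\tilde E|^2+b(\operatorname{tr}\tilde E)^2$. Evaluating this form at $I$ and at $e_1e_1^T$ gives $a=N^{-2}\operatorname{tr}B\operatorname{tr}B'+O(1/N)$ and $b=O(1/N)$.

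Let $Q$ be the symmetric $k\times k$ matrix of the random form. For $|E|=1$,
$$\sum_\omega|(\mathcal D_\omega Q)E|^2\le\frac CN\sum_a\big(|\tilde E_aB\tilde E|^2+|\tilde E_aB'\tilde E|^2\big)\le CN^{-\gamma}.$$
We now use the symmetrization argument of Huang and Tropp [20]. Let $g$ be the difference of two independent copies of $Q$. For odd $q$ we have $\mathbb Eg^q=0$. Also $|\mathcal D_\omega(g^q)|^2\le q^2\operatorname{tr}\big(g^{2q-2}(\mathcal D_\omega g)^2\big)$, as one sees in an eigenbasis of $g$. The Poincaré inequality therefore gives
$$\mathbb E\operatorname{tr}g^{2q}\le Cq^2N^{-\gamma}\,\mathbb E\operatorname{tr}g^{2q-2}.$$
By Hölder's inequality, $\mathbb E\operatorname{tr}g^{2q}\le k(Cq^2N^{-\gamma})^q$. Jensen's inequality gives the same bound for $Q-\mathbb EQ$, and (12) follows.

In case (a), take $\tilde E=E$. Then $|AE-EA|^2=2c_2+o(1)$, as required.

In case (b), let $P$ be the spectral projection of $\sum_aE_a^2$ onto eigenvalues above $N^{1-\varepsilon/2}$. Its rank is at most $N^{1-\varepsilon/2}$. For $|E|=1$, write
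$$E=\tilde E+H,\qquad\tilde E=(1-P)E(1-P).$$
Since $\operatorname{tr}\tilde E=-\operatorname{tr}PEP$, estimate (12) applies and gives $|A\tilde E-\tilde EA|^2=2c_2|\tilde E|^2+o(1)$.

Let $V_0$ be the range of $P$. Define orthogonal spaces $V_1,V_2$ by
$$V_0\oplus V_1=V_0+AV_0,\qquad V_0\oplus V_1\oplus V_2=V_0+AV_0+A^2V_0.$$
By (11) and non-degeneracy, outside a negligible event the blocks $b_1:V_0\to V_1$ and $b_2:V_1\to V_2$ of $A$ have bounded inverses. The matrix $H$ is determined by its blocks $y_0,y_1,y_*$ from $V_0$ to $V_0$, $V_1$ and $V_*=(V_0\oplus V_1)^\perp$. The blocks $(*,1)$, $(2,0)$ and $(1,0)$ of $AH-HA$ are
$$-y_*b_1^T,\qquad b_2y_1+O(|y_*|),\qquad b_1y_0+O(|y_1|+|y_*|).$$
Hence $|AH-HA|\ge c|H|$.

It remains to bound the cross term. Let $P'$ project onto $V_1\oplus V_2$. Given its dimension, this space is uniformly distributed in $V_0^\perp$. Applying (12) inside $V_0^\perp$ gives $|\tilde EP'|=o(1)$, and so $|\tilde EA^iP|=o(1)$ for $i\le2$. Since $H=PH+(1-P)HP$, every term in the inner product of the two commutators contains such a factor or its transpose. The cross term is therefore $o(1)$. ∎

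From now on $0\le\rho\le1$, $N^{-2}\le\sigma\le2$ and $\rho+\sigma\ge1$. We write $\|f\|_2$ for the $L^2$ norm of $f(Y)$. A tensor field $u(O)$ is *tame* if each $\sup|\mathcal D^su|$ is bounded by a power of $N$. A *remainder of size $N^{-b}$* is a sum of boundedly many functionals
$$f\mapsto\mathbb E\langle u(O),\partial^jf(Y)\rangle,$$
with $u$ tame and $\|u\|_{H^s}\le C_sN^{-b}$ for every $s$. Here $f$ may be scalar or $\mathcal E$-valued.

Remainders are stable under three substitutions:

* replacing $f$ by $\partial f$ preserves the size;
* replacing $f$ by $S(\partial)f$ multiplies it by at most $C\|S\|$;
* replacing $f(y)$ by $y_af(y)$ multiplies it by at most $CN$.

For the last statement, absorb $\rho X_a$ into $u$ and remove $\sigma Z_a$ by Gaussian integration by parts.

**Lemma 4.** *A remainder of size $N^{-b}$ is bounded by $CN^{-b}\|f\|_2$. In particular,*
$$|\mathbb E\,S(\partial)f(Y)|\le C\|S\|\,\|f\|_2.\tag{13}$$
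*Moreover, $d_{TV}(X,X+N^{-2}Z)\to0$.*

*Proof.* Gaussian integration by parts gives
$$|\mathbb E\langle u,\partial^jf(Y)\rangle|\le C\sigma^{-j}\|u\|_{H^0}\|f\|_2.\tag{14}$$
This suffices when $\rho\le1/2$, so assume $\rho>1/2$.

Call an operator-valued function $Q$ *regular* at a point if $|(\mathcal D^sQ)y|\le C_s|y|$ there, for all $s$ and $y$. The norm includes the sum over the $s$ derivative indices. Left and right multiplication by $A$ are regular, because $\sum_\omega\Gamma_\omega^T\Gamma_\omega=(N-1)I$. Regularity passes to tensor products with an identity, and by the Leibniz rule to products and to bounded inverses. Thus $\mathcal DX$, its adjoint and $M$ are regular everywhere. Also $(M+\eta)^{-1}$ is regular on $\{M\ge c\}$, uniformly in $\eta\ge0$.

Let $\eta$ be a sufficiently negative power of $N$. Acting on one index, decompose
$$u=M(M+\eta)^{-1}u+\eta(M+\eta)^{-1}u.$$
By Lemma 3, tameness and (14), the second term contributes at most $CN^{-b}\|f\|_2$. The first contributes $\mathbb E\langle u',\partial^{j-1}f(Y)\rangle$, where
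$$u'=-\rho^{-1}\sum_\omega\mathcal D_\omega\big(\mathcal D_\omega X\cdot(M+\eta)^{-1}u\big).$$
This field is tame. By (4) and regularity, $\|u'\|_{H^s}\le C\|u\|_{H^{s+1}}$ up to a negligible term. That term comes from the exceptional event of Lemma 3, on which all derivatives are bounded by powers of $N$. Induction on $j$ proves the first claim, and constant $u$ gives (13).

For the last claim, let $\chi$ be a Lipschitz function of $\lambda_{\min}(M)$ that vanishes below $c/2$ and equals one above $c$. Integrate by parts with the field $\chi\,\mathcal DX\cdot M^{-1}y$, whose $H^1$ norm is at most $C|y|$. This gives $|\mathbb E\,\chi\,\partial_yf(X)|\le C|y|\|f\|_\infty$. Hence $d_{TV}(X,X+y)\le C|y|$ up to a negligible term. Average over $y=N^{-2}Z$. ∎

Fix $J=\lceil20/\varepsilon\rceil$, and associate with $Y$ the polynomial
$$K(\xi)=\sum_{j\le J}K_j(\rho\xi)+\tfrac12\sigma^2|\xi|^2.$$
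Each omitted $K_j$ has norm $O(N^{-4})$. Suppose that $\rho$, $\sigma^2$ and $\Lambda$ depend on a parameter $t$, with bounded derivatives. Apply (8)–(10) with $u_1=\frac d{dt}(\rho X)$. We obtain $\|\dot K\|\le CN$ and
$$\frac d{dt}\mathbb Ef(Y)=\mathbb E\,\dot K(\partial)f(Y)+\text{a remainder of size }N^{-3}.\tag{15}$$

### 2.5 Wick polynomials

In this subsection $\mathcal E$ is sparse, so $[K]\le C$. The Wick, or Appell, polynomial of $S$ is ${:}S{:}=e^{-K(\partial)}S$; see [21]. Define the *symbol* of a polynomial $P$ by $\hat P=e^{-K}P(\partial_\xi)e^K$. The symbol of ${:}S{:}$ is
$$GS(\xi)=S(\partial_\eta)\,e^{B(\xi,\eta)}\big|_{\eta=0},\qquad B(\xi,\eta)=K(\xi+\eta)-K(\xi)-K(\eta).$$
Every term of $B$ has both a $\xi$-index and an $\eta$-index, and $B=\langle\xi,\eta\rangle$ would give $GS=S$. Contracting the factors of $B$ one at a time with (6), we find
$$\|GS\|\le C\|S\|,\qquad\|GS-S\|\le C\big[K-\tfrac12|\xi|^2\big]\|S\|,\qquad[GU]\le C[U].\tag{16}$$
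The last bound is for $\mathcal E$-valued $U$, whose value index always stays free.

**Lemma 5.** *If $S$ is scalar or $\mathcal E$-valued and $\|S\|\le1$, then*
$$\mathbb E\langle{:}S{:}(Y),f(Y)\rangle=\mathbb E\langle(GS)(\partial),f(Y)\rangle+\text{a remainder of size }N^{-3}.$$
*In particular $\|{:}S{:}\|_2\le C\|S\|$ for every $S$.*

*Proof.* Let $K^+$ be defined like $K$, but truncated at a larger degree $J^+$, and take symbols with respect to $K^+$. Put
$$\ell_P(f)=\mathbb E\,P(Y)f(Y)-\mathbb E\,\hat P(\partial)f(Y).$$
By (8)–(10), $\ell_{y_a}$ is a remainder of size $N^{1-\varepsilon J^+/4}$. The symbol of $y_aP$ is $(\partial_a+\partial_aK^+)\hat P$, and hence
$$\ell_{y_aP}(f)=\ell_P(y_af)+\ell_{y_a}\big(\hat P(\partial)f\big).$$
Since $\|K^+\|\le CN$, induction over monomials shows that $\ell_{:S:}$ is a remainder of size $N^{b-\varepsilon J^+/4}$, with $b$ depending only on $\deg S$. Choose $J^+$ so that this is at most $N^{-3}$.

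Finally, ${:}S{:}$ is the $K^+$-Wick polynomial of $e^{(K^+-K)(\partial)}S$, and $\|K^+-K\|\le CN^{-4}$. By (6), its $K^+$-symbol differs from $GS$ by $O(N^{-4})$. The last assertion follows by taking $f={:}S{:}$ and using Lemma 4. ∎

**Lemma 6.** *Suppose $[K-\frac12|\xi|^2]\to0$. Let $U$ be $\mathcal E$-valued, and put $u={:}U{:}$ and $Q=\langle\xi,GU\rangle$. Then, for scalar $S$,*
$$\big\|\langle u,\partial\,{:}S{:}\rangle-{:}Q(\partial)S{:}\big\|_2\le C[U]\,\|S\|.$$

The point is that $\|U\|$, which will be large, does not appear.

*Proof.* By (16) and Lemma 5, the $L^2$ norm of a polynomial is at most $C$ times the norm of its symbol. So it suffices to compare symbols.

Let $P={:}S{:}$. Define a formal expectation on polynomials times exponentials by giving $P(y)e^{\langle\xi,y\rangle}$ the value $\hat P(\xi)e^{K(\xi)}$. Under it, $\langle u,g\rangle$ and $\langle(GU)(\partial),g\rangle$ have the same value. This holds by definition for exponential $g$, and in general by differentiating in $\xi$. Taking $g=\partial(Pe^{\langle\xi,y\rangle})$ gives
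$$\widehat{\langle u,\partial P\rangle}=\big(Q(\xi+\partial)P\big)^\wedge-\langle\xi,\widehat{uP}\rangle.$$

For the second term, we have
$$\widehat{uP}-(GU)\hat P=U(\partial_\eta)\Big\{\big(\hat P(\xi+\eta)-\hat P(\xi)\big)e^{B(\xi,\eta)}\Big\}\Big|_{\eta=0}.$$
Contract $U$ with the factors of $B$ first and with $\hat P$ last. By (6), the result has norm at most $C[U]\|S\|$.

For the first term, $Q(\xi+\partial)-Q(\xi)-Q(\partial)$ contracts at least one index of $Q$ with $S$ and leaves at least one free. Since $[Q]\le C[U]$, its contribution also has norm at most $C[U]\|S\|$.

The two terms $Q(\xi)\hat P$ cancel. What remains is the symbol of $Q(\partial)P={:}Q(\partial)S{:}$. ∎

## 3 The law of many matrix elements

### 3.1 The distance between two ensembles

Let $A'$ be a second ensemble. Its data carry primes.

**Theorem 1.** *Suppose that $A$ and $A'$ satisfy (3), that $\mathcal E$ is sparse, and that $k\to\infty$. With $\Delta$ defined by (2) and (5),*
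$$d_{TV}(\Pi A,\Pi A')=\operatorname{erf}\Big(\frac\Delta{2\sqrt2}\Big)+o(1).$$

Both laws may be asymptotically singular to the Gaussian. We shall carry both to the Gaussian with one velocity field, and follow their likelihood ratio along the way.

*Proof.* A common affine change of the spectra makes $c_1=0$ and $c_2=1$. Let $\rho$ run from $0$ to $1$, with $\sigma^2=1-\rho^2+N^{-4}$. Let $p,p'$ be the densities of $Y,Y'$, and put $T=K'-K$.

At $\rho=0$ we have $p=p'$ and $T=0$. At $\rho=1$, Lemma 4 shows that the distance between $p$ and $p'$ is the required one up to $o(1)$, and Lemma 2 gives $\|T\|=\Delta+o(1)$. Passing to subsequences, we may assume that each $\|K_j'-K_j\|$, $j\le J$, converges in $[0,\infty]$.

*Step 1: unbounded $\Delta$.* Take $\rho=1$. Let $j$ be the first degree with $\|T_j\|\to\infty$, and put $S=T_j/\|T_j\|$. Under $p$, the statistic ${:}S{:}$ is bounded in $L^2$. It is also the $K'$-Wick polynomial of $e^{T(\partial)}S$, which equals the constant $\|T_j\|$ plus a polynomial of bounded norm. By Lemma 5 it tends to infinity in probability under $p'$. The distance therefore tends to one.

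From now on $\|T\|\le C$. Then $|c_2'-1|\le C/\sqrt k\to0$. By Lemma 2, uniformly in $\rho$,
$$\big[K-\tfrac12|\xi|^2\big]+[\dot K]\le CN^{-\varepsilon/3},\qquad[T]=o(1).$$

*Step 2: a common velocity field.* Write $\dot K=\langle\xi,V\rangle$ by freeing one index in each homogeneous part. Put
$$U=\sum_{i<n}(1-G)^iV,\qquad v={:}U{:},\qquad n=\lceil6/\varepsilon\rceil.$$
By (16), we have $\|GU-V\|\le C/N$, $\|U\|\le CN$ and $[U]=o(1)$. Apply (15), and Lemma 5 with test function $\partial f$. This gives
$$\frac d{d\rho}\mathbb Ef(Y)=\mathbb E\langle v,\partial f\rangle(Y)+o(1)\|f\|_2.$$
By duality,
$$\partial_\rho p+\operatorname{div}(vp)=e\,p,\qquad\|e\|_{L^2(p)}=o(1).\tag{17}$$

The same field is the $K'$-Wick polynomial of $U'=e^{T(\partial)}U$. By (6), $\|U'-U\|\le C[U]=o(1)$, so $[U']=o(1)$.

Every term of $G'U-GU$ contains a factor $T(\xi+\eta)-T(\xi)-T(\eta)$. Contracting this factor last gives $\|G'U-GU\|\le C[U]\|T\|=o(1)$. Consequently
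$$\|\langle\xi,G'U'\rangle-\dot K\|=o(1).\tag{18}$$

For the rest of the proof, Wick polynomials and $L^2$ norms refer to $K'$ and $p'$. Since $\dot K'=\dot K+\dot T$, the argument that gave (17) now gives
$$\partial_\rho p'+\operatorname{div}(vp')=(h+e')\,p',\qquad h={:}\dot T{:},\qquad\|e'\|_2=o(1).\tag{19}$$
Note that $\|h\|_2\le C$.

*Step 3: the candidate for the log-likelihood ratio.* Let $P={:}T{:}$ and $w=P+\frac12\|T\|^2$. We have $\partial_\rho P=h-{:}\dot K'(\partial)T{:}$. Lemma 6 and (18) give, in $L^2$,
$$\partial_\rho P+\langle v,\partial P\rangle=h-{:}\dot T(\partial)T{:}+o(1).$$
The constant term of $\dot T(\partial)T$ is $\frac12\partial_\rho\|T\|^2$. Its other terms have norm at most $C\|\dot T\|[T]=o(1)$. Thus
$$\partial_\rho w+\langle v,\partial w\rangle=h+o(1)\quad\text{in }L^2.\tag{20}$$

To find the law of $P$, write $T=\langle\xi,V_T\rangle$ by freeing one index, and let $u={:}V_T{:}$. Then $[V_T]=o(1)$, and $\langle\xi,G'V_T\rangle=T+o(1)$ in Fock norm. Lemma 6 gives $\langle u,\partial P\rangle=\|T\|^2+o(1)$ in $L^2$. For $\varphi$ bounded with bounded derivatives, two applications of Lemma 5 give
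$$\mathbb E\,P\varphi(P)=\mathbb E\,\langle u,\partial(\varphi\circ P)\rangle+o(1)=\|T\|^2\,\mathbb E\,\varphi'(P)+o(1).$$
Since $P$ is bounded in $L^2$, Stein's characterization of the normal law applies to every limit. For each $\rho$, the law of $w$ under $p'$ therefore tends to $\mathcal N(s_\rho^2/2,s_\rho^2)$, where $s_\rho=\lim\|T\|\le C$.

*Step 4: comparison of the densities.* Let $\chi$ be a smooth cutoff with compact support, equal to one on $[-1,1]$. For $b\ge1$, put $\psi(x)=e^{-x}\chi(x/b)$ and $q=p'\psi(w)$. By (19) and (20),
$$\partial_\rho q+\operatorname{div}(vq)=p'\,h\,(\psi+\psi')(w)+o(1)\quad\text{in }L^1(dy).$$
Subtract (17), multiply by the sign of $q-p$, and integrate. The divergence term vanishes, because $v$ is a polynomial and the densities have Gaussian tails. Since $q=p$ at $\rho=0$, at $\rho=1$ we obtain
$$\|q-p\|_{L^1}\le C\int_0^1\|(\psi+\psi')(w)\|_2\,d\rho+o(1).$$

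Let $N\to\infty$ and then $b\to\infty$. Since $|\psi+\psi'|\le Ce^{-x}1_{|x|\ge b}$, the right side tends to zero by Step 3. Hence the distance between $p$ and $p'$ tends to $\frac12\mathbb E|1-e^{-w}|$ with $w\sim\mathcal N(s_1^2/2,s_1^2)$. This equals $\operatorname{erf}\big(s_1/(2\sqrt2)\big)$. ∎

### 3.2 Arbitrary linear measurements

We now drop sparsity. The observations may, for instance, include entire rows.

**Theorem 2.** *Suppose that $A$ and $A'$ satisfy (3), have non-degenerate spectra, and have equal traces. For every space $\mathcal E$ of dimension $k\le N^{2-\varepsilon}$,*
$$d_{TV}(\Pi A,\Pi A')\le C\sum_{2\le j\le4/\varepsilon}|c_j-c_j'|\;N\Big(\frac k{N^2}\Big)^{j/4}+o(1),$$
*uniformly in $\mathcal E$. In particular, fix $m\ge3$ and suppose that the first $m-1$ moments agree. Then the distance tends to zero whenever $k=o(N^{2-4/m})$. If also $|c_m-c_m'|$ is bounded below, the distance tends to one for principal submatrices with $k/N^{2-4/m}\to\infty$.*

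*Proof.* Since the traces agree, we may replace $\mathcal E$ by its projection onto traceless matrices. We are then in case (b). Take $\rho=1$ and $\sigma=N^{-2}$.

We turn $\Lambda$ into $\Lambda'$ by moving one eigenvalue linearly during each unit interval of $t\in[0,N]$. The Steinitz lemma [22] states that vectors of norm at most one in $\mathbb R^J$ with sum zero can be ordered so that all partial sums have norm at most $J$. Apply it to the vectors $(\lambda_i'^{\,j}-\lambda_i^j)_{j\le J}$ minus their average. With this ordering, the first $J$ moments of $\Lambda_t$ stay within $C/N$ of those of
$$\mu_t=(1-t/N)\mu+(t/N)\mu'.$$
In particular, (3) and non-degeneracy hold along the path, with a larger $L$.

Let $\bar F=\sum_{j\le J}F_j$ be formed with the free cumulants of $\mu_t$, and put $S=K-\bar F$. Lemmas 1 and 2 give $\|S\|\le CN^{-\varepsilon/3}$. We also have $\|\dot S\|\le CN$.

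The polynomial $S$ is small but oscillates, so we compensate for it. Let $e_n=\sum_{i\le n}(-S)^i/i!$ with $n=\lceil9/\varepsilon\rceil$. For a test function with $\|f\|_\infty\le1$, put
$$\phi(t)=\mathbb E\,e_n(\partial)f(Y).$$
By (15), up to $O(N^{-3})$ the derivative $\dot\phi$ is obtained by replacing $e_n$ with
$$e_n\dot K-e_{n-1}\dot S=e_n\dot{\bar F}+\frac{(-S)^n}{n!}\,\dot S.$$
Thus (13) gives $|\dot\phi|\le C\|\dot{\bar F}\|+CN^{-2}$. It also gives $\phi=\mathbb Ef(Y)+o(1)$ at both ends of the path.

The first $j$ moments and the first $j$ free cumulants are polynomials in each other. So the $j$-th free cumulant of $\mu_t$ has derivative at most $\frac CN\sum_{i\le j}|c_i-c_i'|$ in absolute value. By Lemma 1,
$$\int_0^N\|\dot{\bar F}\|\,dt\le C\sum_{2\le i\le j\le J}|c_i-c_i'|\;N(k/N^2)^{j/4}.$$
For each $i$ the term $j=i$ is the largest, and the terms with $i>4/\varepsilon$ tend to zero. Lemma 4 removes the Gaussian noise and proves the bound.

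The second assertion follows with $\varepsilon=\min(1,4/m)$. For the last, consider an $r\times r$ principal submatrix. Only $O(r^{j-1})$ closed walks of length $j$ repeat a vertex, so
$$n_j=\big(1+O(1/r)\big)\frac{r^j}{2j}.\tag{21}$$
Hence $\Delta\to\infty$ when $r\gg N^{1-2/m}$. Apply Theorem 1, passing to a smaller submatrix if necessary. ∎

### 3.3 Submatrices are matrix models

Put $\alpha=r/N$ and consider the equation
$$\theta R(\theta)-x\theta+\alpha=0.\tag{22}$$
At $x=c_1$ and $\alpha=0$ it has a double root $\theta=0$. By (3) and Rouché's theorem, it has exactly two small roots $\theta_\pm$ for $(x,\alpha)$ in a neighbourhood whose size depends only on $L$. Their sum is analytic there. Define $W_\alpha$, up to a constant, by
$$W_\alpha'(x)=\theta_+(x,\alpha)+\theta_-(x,\alpha).$$
At $\alpha=0$ the roots are $0$ and $R^{-1}(x)$, so $W_0$ is the potential in (1).

**Theorem 3.** *There is $\delta>0$, depending only on $L$, with the following property. If $A$ satisfies (3) and $r\le N^{1-\varepsilon}$, then the law of its $r\times r$ principal submatrix is at total variation distance $o(1)$ from the law with density proportional to*
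$$\exp\Big(-\frac N2\operatorname{tr}W_{r/N}(\hat A)\Big)\,1\big\{\|\hat A-c_1I\|_{op}\le\delta\big\}.$$

*Proof.* The statement is covariant under affine changes, so take $c_1=0$ and $c_2=1$. Write $s=\theta_++\theta_-$ and $\pi=\theta_+\theta_-$.

*Step 1: an algebraic identity.* Give $\theta$ and $x$ weight one, and $\alpha$ weight two. On formal power series in $\theta,\alpha$, let $\mathsf S$ be multiplication by $\theta$, let $\mathsf E$ be evaluation at $\theta=0$, and let
$$\mathsf T\varphi=R(\theta)\varphi+\alpha\,\frac{\varphi-\mathsf E\varphi}{\theta}.$$
This is the Toeplitz model of the R-transform [23]. Both $\mathsf S$ and $\mathsf T$ raise the weight, and
$$\mathsf T\mathsf S=\mathsf SR(\mathsf S)+\alpha,\qquad\mathsf T\mathsf S-\mathsf S\mathsf T=\alpha\mathsf E,\qquad\mathsf E\mathsf S=0.$$

By the first relation, the substitution $x^i\theta^j\mapsto\mathsf T^i\mathsf S^j$ annihilates every multiple of the left side of (22). By Weierstrass preparation, $\theta^2-s\theta+\pi$ is such a multiple. So
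$$\mathsf S^2-s(\mathsf T)\mathsf S+\pi(\mathsf T)=0.$$
Taking the commutator with $\mathsf T$ gives $\alpha(\mathsf S-s(\mathsf T))\mathsf E=0$. Applying this to the constant series, we obtain
$$s(\mathsf T)1=\theta.\tag{23}$$

Let $s_n$ be the part of $s$ of weight at most $n=\lceil4/\varepsilon\rceil$. Let $\mathsf T_J$ be defined with $R_J=\sum_{j\le J}c_j\theta^{j-1}$ in place of $R$. By (23), $s_n(\mathsf T_J)1-\theta$ is a polynomial with bounded coefficients, all of whose terms have weight above $n$.

*Step 2: the symbol of $s_n$.* Let $\mathcal E$ be the space of symmetric $r\times r$ matrices, which is sparse. Take $\rho=1$ and $\sigma=N^{-2}$, and write $a=\sqrt{2/N}\,y$ for $y\in\mathcal E$. On symbols of matrix-valued polynomials, left multiplication by $a$ acts as
$$\sqrt{2/N}\sum_bE_b\,(\partial_b+\partial_bK).$$
By (7), multiplication by $\beta$ and the derivative part of this operator both have norm $O(\sqrt\alpha)$. In particular $\|\beta^i\|\le C\sqrt r\,\alpha^{i/2}$. By Lemma 2, the part containing $K$ is multiplication by $R_J(\beta)$, up to an operator of norm $O(\tau^J/N)$.

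The identity $\sum_bE_bHE_b=\frac12(\operatorname{tr}H+H^T)$ gives
$$\sqrt{2/N}\sum_bE_b\,\partial_b\beta^l=\frac1N\sum_{i<l}(\operatorname{tr}\beta^i+\beta^i)\,\beta^{l-1-i}=\alpha\beta^{l-1}+O(\sqrt r/N).$$
By induction, the symbol of $a^l$ is $(\mathsf T_J^l1)(\beta)+O(\tau^J\sqrt r/N)$. By Step 1, the polynomial $P=\sqrt{N/2}\,s_n(a)$ therefore satisfies
$$\|\hat P-\xi\|\le C\tau^J\sqrt\alpha+C\sqrt{Nr}\,\alpha^{n/2}=o(1).$$
By (16), $P={:}S{:}$ with $\|S\|\le C\|\hat P\|\le CN$. Lemmas 4 and 5 now give, for every $\mathcal E$-valued test function $g$,
$$\mathbb E\langle P,g\rangle(Y)=\mathbb E\operatorname{div}g(Y)+o(1)\|g\|_2.$$
If $p$ is the density of $Y$, this says that $\|\partial\log p+P\|_2\to0$.

*Step 3: from the gradient to the law.* Choose $\delta$ so that $W_\alpha''\ge1/2$ on $[-\delta,\delta]$ for small $\alpha$. Extend $W_\alpha$ outside this interval by quadratics to a $C^2$ function $\bar W$. Then
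$$|\bar W'(x)-s_n(x)|\le C(|x|+\sqrt\alpha)^{n+1}\qquad(x\in\mathbb R).$$
By (11), replacing $P$ with $\sqrt{N/2}\,\bar W'(a)$ changes it by $o(1)$ in $L^2$. So the Fisher information of $p$ relative to $\bar p\propto e^{-\frac N2\operatorname{tr}\bar W(a)}$ tends to zero.

By Klein's lemma, the Hessian of $-\log\bar p$ in $y$ is at least $1/2$. The Bakry–Émery logarithmic Sobolev inequality [19, Section 4.4] and Pinsker's inequality give $d_{TV}(p,\bar p)\to0$. By (11), the event $\|a\|_{op}\le\delta$ has probability tending to one under $p$, hence under $\bar p$. Conditioning on it changes $\bar p$ by $o(1)$. Lemma 4 removes the noise. ∎

### 3.4 Applications

**Annealed and quenched eigenvalues.** Let $\Lambda$ be random and independent of $O$. Suppose that, with probability tending to one, it satisfies (3) and its first $\lfloor4/\varepsilon\rfloor$ moments lie within $N^{-1+\varepsilon/5}$ of deterministic values. This includes the GOE and Wishart matrices of fixed aspect ratio.

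Since $n_j/N^{j-2}\le CN^{2-\varepsilon j/2}$, any two such typical spectra have $\Delta=o(1)$. By Theorem 1, freezing the eigenvalues at a typical value changes the law of a growing sparse set of elements by $o(1)$. In particular, (2) holds for these annealed ensembles, with the free cumulants of the deterministic moments.

**The Wishart case.** Compare a square Wishart matrix, for which $c_j=1$, with $I+\mathrm{GOE}$. For $r\asymp N^{1/3}$, formula (21) gives $\Delta^2=r^3/(6N)+o(1)$. The distance is therefore
$$\operatorname{erf}\Big(\frac{\sqrt{r^3/N}}{4\sqrt3}\Big)+o(1),$$
which is the result of [12].

For $R(\theta)=\gamma/(1-\theta)$, equation (22) is quadratic and gives $W_\alpha'(x)=1-(\gamma-\alpha)/x$. This is the exact Wishart potential up to $O(1/N)$.

**Off-diagonal elements.** Take $A'$ Gaussian, with the same $c_1$ and $c_2$ as $A$. Then a growing sparse set of elements is asymptotically a family of independent Gaussians, with these parameters, if and only if
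$$c_j^2\,n_j=o(N^{j-2})\qquad\text{for }3\le j\le4/\varepsilon.$$
If the set is a bipartite graph, such as an off-diagonal block, then $n_j=0$ for odd $j$. Its law then depends asymptotically only on the even free cumulants. This extends to up to $N^{2-\varepsilon}$ elements the relation $Z^{\rm off}(\beta)=Z^{\rm diag}(\beta)Z^{\rm diag}(-\beta)$, which [1] derived for one.

**Estimating spectral sums.** Let $f(x)=|x|^p$ with $p>0$ not an even integer, or let $f=1_{x\ne0}$. Fix $\kappa>1$ and $\varepsilon>0$. For large $N$, no procedure using $N^{2-\varepsilon}$ non-adaptive, possibly random, linear measurements can estimate $\operatorname{tr}f(A)$ within a factor $\kappa$, with probability $2/3$, for every symmetric $A$. Lower bounds of this kind were sought in [15]. We include this one as an illustration and claim no priority for it.

To prove it, note that no polynomial $q$ satisfies $f\le q\le\kappa^2f$ on $[-1,1]$, because of the behaviour at zero. Restrict to degree at most $4/\varepsilon$. By compactness, the inequalities are already infeasible on a finite set. Farkas' lemma then gives finitely supported probability measures with equal moments up to that degree and
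$$\int f\,d\mu>\kappa^2\int f\,d\mu'.$$
Symmetrize both, and mix in a small common symmetric three-point component to make them non-degenerate. Round the weights symmetrically to multiples of $1/N$. The traces vanish, the moments agree up to $O(1/N)$, and the strict inequality persists. By Theorem 2, the measurements cannot distinguish the two ensembles.

## 4 Conclusions

The annealed free energy $\frac N2\operatorname{tr}\int_0^\beta R$ was used in [1] to describe rare values of a few matrix elements. We have shown that it also determines the typical joint behaviour of a sparse set of up to $N^{2-\varepsilon}$ of them. The distance between two ensembles is a function of the Fock norm of the difference of their free energies, restricted to the observed elements. The free cumulants therefore become visible one at a time, each through the cycles of its own length. A principal submatrix of size up to $N^{1-\varepsilon}$ remains a matrix model, with a potential that depends on $r/N$.

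We have treated only real symmetric matrices with bounded spectrum. The margin $N^\varepsilon$ is what allows the expansions to stop at a fixed order, and the proofs do not cover submatrices of size comparable to $N$.
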